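# Fundamental Limits of Statistical Watermarking for LLMs with Noisy and Leaked Common Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing characterizations of optimal watermarking for large language models (LLMs) assume that the embedder and the detector hold the same key and that nobody else knows anything about it. We remove both assumptions. The detector receives the $n$ key letters through a finite memoryless channel, and before generation an adversary learns $n\ell$ arbitrary bits about the two copies. Both the false positive rate, required to be at most $2^{-nE}$, and the total variation distortion are measured against this adversary. For unedited text and unrestricted computation, we show that the known formula for the minimum Type-II error keeps its form asymptotically, with the false positive rate replaced by a smaller threshold. We determine the exponent of that threshold. For a fixed i.i.d. key, it is given by a single-letter game between a quantizer and a leakage channel. For an optimizable key distribution, it equals $E+\ell$. These formulas hold when $E+2\ell$ is below the mutual information between the copies or the channel capacity, respectively. Above that value, detection power is asymptotically at most the distortion budget. The converses allow model-aware randomized detectors, and a deterministic model-agnostic detector attains them. In the feasible range, optimizing the common randomness lowers the exponent exactly when $E+2\ell$ exceeds the Gács–Körner common information of the two copies.

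## I. Introduction

A statistical watermark makes generated text depend on a secret key, and its detector tests for that dependence [1], [2]. Huang et al. [3] and He et al. [4] found the best performance of such a test. For a text distribution $Q$, worst-case false positive rate (FPR) $\alpha$, and total variation distortion $\epsilon$, the minimum Type-II error is

$$\Big(\sum_x (Q(x)-\alpha)_+-\epsilon\Big)_+ , \tag{1}$$

provided there are at least $1/\alpha$ possible texts. He et al. also showed that a suitable fixed key distribution attains (1), so optimizing the common randomness does not improve the limit.

These results treat the key as a perfect resource, which it need not be. First, the detector's copy can be wrong. Context-hashed keys are recomputed from the received text, and the implementation in [5] reconstructs its auxiliary sequence with a surrogate model. Second, information about the key escapes through earlier outputs and through answers to detection queries [6], [7]. A party holding that information can write text that triggers the detector, and may also be able to tell that watermarked text does not follow $Q$. For example, in the continuous-key scheme of [4], a high-entropy text is a function of the key. One leaked bit then reveals in which half of the text space the output will fall.

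This paper determines what replaces (1) when the key is both noisy and leaked. We idealize the noise as a memoryless channel and restrict only the length of the leak. In particular, the leak may be designed against the scheme. Table I summarizes the answer.

**Table I.** With $n$ key letters, FPR $2^{-nE}$ and $n\ell$ leaked bits, $\alpha$ in (1) is replaced by $2^{-n(h+o(1))}$, up to a vanishing additive error. Here $A$ and $B$ are the embedder's and detector's letters, and $C$ is the channel capacity. Achievability assumes a text length subexponential in $n$ and a text space of exponential rate above $h$.

| Common randomness | Range | Exponent $h$ |
|---|---|---|
| Exact, secret, unlimited [3], [4] | all $E$ | $E$ |
| Fixed i.i.d. (Theorems 1 and 2) | $E+2\ell<I(A;B)$ | $E+\ell+\rho$, with $\rho$ as in (3) |
| Optimizable (Theorem 4) | $E+2\ell<C$ | $E+\ell$ |

Recent limits for multi-bit embedding [8], model-agnostic detection [9] and attribution [10] also assume exact secret keys. Unforgeable watermarks [11] address forgery under computational assumptions.

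The closest results to ours come from information theory and cryptography. When $\ell=0$, our fixed-key exponent is the inverse of the Ahlswede–Csiszár function for testing against independence [12]. Against one known memoryless leak, the relevant trade-off is familiar from rate-limited key agreement [13], [14], and distributed testing has also been studied under privacy constraints [15]. Dodis and Smith [16] constructed error-correcting sketches that hide all partial information about a high-entropy string. Our embedder needs a similar property, at the best possible rate. The factor of two in $E+2\ell$ parallels the half-entropy barrier for authentication with weak keys [17].

The main difficulty is that an arbitrary leak can describe the embedder's quantized key directly, which is more damaging than memoryless observation. We use a privately seeded quantizer against which no leak does better than a memoryless one of the same rate. Its seed is short enough for the detector to try every value at no cost in the exponent.

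Our contributions, in the setting of Table I, are the following.

- We characterize the limit for a fixed i.i.d. key, with a strong converse, and evaluate it for erasure and binary symmetric noise.
- We characterize the limit for an optimizable key and determine exactly when it is better.
- We show that in both settings a model-agnostic detector attains the same exponent as a model-aware one.
- For an exactly shared uniform key, we show that almost all of the key may leak if null texts have enough min-entropy.

## II. Problem Formulation

### A. Notation

Logarithms are to base 2. We write $\mathsf{TV}$ for total variation distance, $D$ for relative entropy, $H_b$ for binary entropy, and $p*q=p(1-q)+q(1-p)$. The vocabulary $\mathcal V$ has at least two tokens, the text space is $\mathcal X=\mathcal V^T$, and $Q$ is the LLM's distribution on $\mathcal X$ for the given prompt. No structure is assumed on $Q$.

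A *test channel* $U$ or $W$ is a finite-valued variable generated from $A$. The variables $U$, $W$ and $B$ are conditionally independent given $A$.

### B. Statistical Watermarking with Imperfect Common Randomness

*a) Embedding.* The embedder holds $A^n$. The detector holds the output $B^n$ of a memoryless channel $P_{B|A}$ with finite alphabets and capacity $C$. The embedder knows $Q$, has private randomness, and generates the text through a kernel $P_{X|A^n}$.

**Definition 1 (Leak).** A leak is a string $L$ of $\lfloor n\ell\rfloor$ bits, generated from $(A^n,B^n)$ by an arbitrary kernel. The kernel may depend on $Q$ and on the scheme. The leak precedes generation, so $X$ is independent of $(B^n,L)$ given $A^n$.

**Definition 2 ($\epsilon$-distorted watermarking).** An embedder is $\epsilon$-distorted if $\mathsf{TV}(P_{X,L},Q\otimes P_L)\le\epsilon$ for every leak $L$.

*b) Detection.* A detector declares $x$ watermarked with probability $\gamma(x,B^n)$. It is *model-agnostic* if it does not depend on $Q$. Under the null hypothesis, a text $X'$ is generated from the leak by an arbitrary kernel. The Type-I and Type-II errors are

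$$\beta_0=\sup_{L,\;P_{X'|L}}\mathbb E\,\gamma(X',B^n),\qquad \beta_1=1-\mathbb E\,\gamma(X,B^n).$$

*c) Optimization problem.* We minimize $\beta_1$ over $\epsilon$-distorted embedders and detectors with $\beta_0\le2^{-nE}$, in two settings.

1. *Fixed common randomness.* The key $A^n$ is i.i.d. with a given law $P_A$ of full support. The optimal value is $\beta^*_{1,\rm fix}(Q)$.
2. *Optimizable common randomness.* The law of $A^n$ is arbitrary and may depend on $Q$. The optimal value is $\beta^*_{1,\rm opt}(Q)$.

For $B=A$ and $\ell=0$, these are the two problems of [4], with total variation distortion and a finite key.

The parameters $\mathcal V$, $P_A$, $P_{B|A}$, $E>0$, $\ell\ge0$ and $\epsilon\in(0,1)$ are fixed as $n\to\infty$, and $\log T=o(n)$. Every $o(1)$ term is uniform in $Q$. A positive $\epsilon$ is needed, because exact independence from every one-bit leak forces $X$ to be independent of $A^n$. Set

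$$r=E+\ell,\qquad \Phi_Q(h)=\Big(\sum_x\big(Q(x)-2^{-nh}\big)_+-\epsilon\Big)_+ .$$

Formula (1) is $\Phi_Q(E)$. Informally, $nh$ is the surprisal that a text needs in order to carry the watermark.

## III. Optimal Watermarking Scheme with Fixed Common Randomness

For a test channel $U$, define

$$G(U)=\inf_{W:\ I(W;A)\le\ell}\big[I(U;B)-I(U;W)\big]. \tag{2}$$

This is the detector's advantage in knowledge of $U$ over the best memoryless leak of rate $\ell$. When $E+2\ell<I(A;B)$, let

$$\rho=\inf\{I(U;A|B):\ G(U)\ge r\},\qquad h_{\rm fix}=E+\ell+\rho. \tag{3}$$

The choice $U=A$ is feasible, so $\rho\le H(A|B)$.

### A. Fundamental Limit

**Theorem 1 (Converse under fixed common randomness).**

(a) If $E+2\ell>I(A;B)$, then $\beta^*_{1,\rm fix}(Q)\ge1-\epsilon-o(1)$.

(b) If $E+2\ell<I(A;B)$ and $h<h_{\rm fix}$, then $\beta^*_{1,\rm fix}(Q)\ge\Phi_Q(h)-o(1)$.

The proof is in Appendix C. By part (a), once half of the mutual information may leak, no amount of text entropy permits reliable detection at an exponentially small FPR.

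### B. Jointly Optimal Embedder and Detector

**Theorem 2 (Achievability under fixed common randomness).** Suppose that $E+2\ell<I(A;B)$, $h>h_{\rm fix}$ and $|\mathcal X|\ge2^{nh}$. For all large $n$, there is a deterministic model-agnostic detector with $\beta_0\le2^{-nE}$ such that every $Q$ has an $\epsilon$-distorted embedder with

$$\beta_1\le\Phi_Q(h)+o(1).$$

The proof is in Appendix D. The embedder draws $o(n)$ bits of private seeds. It quantizes $A^n$ to a string $J$, hashes $J$ to a message $M$, and samples a text that also hashes to $M$. For every value of the seeds, the detector lists the strings $J$ that are plausible given $B^n$ and looks for a match with the text. We make three remarks.

**(i) Entropy accounting.** Of the $nh_{\rm fix}$ bits of surprisal, $nE$ provide the evidence, $n\ell$ offset the forger's advantage, and $n\rho$ resolve the detector's uncertainty about $J$.

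**(ii) The leak is charged twice.** It can shorten the secret part of the key by $n\ell$ bits, and it can multiply a forger's success probability by $2^{n\ell}$. Theorem 1(a) shows that the two costs add, even though the adversary receives only one leak.

**(iii) Role of the private seeds.** With a fixed quantizer, the leak could consist of $n\ell$ bits of a description of $J$. Seeding reduces this loss per letter to $\sup_W I(U;W)$, which can be strictly less than $\ell$.

### C. Closed-Form Expressions

**Proposition 3 (Erasure and binary symmetric noise).** Suppose that $E+2\ell<I(A;B)$.

(a) If $B=A$ with probability $\theta$ and is erased otherwise, then

$$h_{\rm fix}=(E+\ell)\,\frac{H(A)-\ell}{\theta H(A)-\ell}.$$

(b) Let $A$ be a uniform bit and let $P_{B|A}$ be binary symmetric with crossover $p\in(0,\frac12)$. Define $q,d\in[0,\frac12]$ by $1-H_b(q)=\ell$ and $H_b(q*d)-H_b(p*d)=E+\ell$. Then

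$$h_{\rm fix}=H_b(q*d)-H_b(d).$$

The proof is in Appendix E. For example, $p=0.11$, $E=0.1$ and $\ell=0.05$ give $h_{\rm fix}\approx0.27$. The text then needs about 2.7 times the surprisal that a perfect key would require.

## IV. Optimal Watermarking Scheme with Optimizable Common Randomness

If the key distribution can be chosen, the key can carry its own error correction. The term $\rho$ then disappears, while both charges for the leak remain.

**Theorem 4 (Fundamental limit under optimizable common randomness).** Let $h_{\rm opt}=E+\ell$.

(a) If $E+2\ell>C$, then $\beta^*_{1,\rm opt}(Q)\ge1-\epsilon-o(1)$.

(b) If $h<h_{\rm opt}$, then $\beta^*_{1,\rm opt}(Q)\ge\Phi_Q(h)-o(1)$.

(c) If $E+2\ell<C$, $h>h_{\rm opt}$ and $|\mathcal X|\ge2^{nh}$, then $\beta^*_{1,\rm opt}(Q)\le\Phi_Q(h)+o(1)$. One key distribution and one deterministic detector achieve this for all $Q$.

To compare the two settings, join $a$ to $b$ whenever $P_{AB}(a,b)>0$, and let $K$ be the connected component containing $A$. Then $H(K)$ is the Gács–Körner common information [18].

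**Corollary 5 (When optimization helps).** If $E+2\ell<I(A;B)$, then $h_{\rm fix}=h_{\rm opt}$ if and only if $E+2\ell\le H(K)$.

Both results are proved in Appendix F. For exact copies, $H(K)=H(A)$, so the equivalence found in [4] survives leakage throughout the feasible range. If every transition of the channel has positive probability, then $H(K)=0$ and the equivalence fails, however weak the noise is.

## V. Uniform Common Randomness and Null Texts with Entropy

The worst-case Type-I error allows the leak to name an accepted text. We next ask how much changes if the null text must remain unpredictable given the leak.

**Theorem 6 (Null texts with entropy).**

(a) Fix $0\le s<E$ with $|\mathcal X|\ge2^{ns}$. The converses in Theorems 1 and 4 remain valid if $\beta_0$ counts only kernels with $P_{X'|L}(x|l)\le2^{-ns}$.

(b) There is an absolute constant $c_0$ with the following property. Let $A^n=B^n$ be uniform on $\{0,1\}^n$, let the leak have $\Lambda$ bits, and let $\alpha,\epsilon\in(0,\frac12]$. Put $\alpha'=\alpha\epsilon^{c_0}$ and suppose that

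$$n-\Lambda\ge\log\frac{T\log|\mathcal V|}{\alpha'}.$$

Then some deterministic model-agnostic detector has FPR at most $\alpha$ for all leaks and all kernels with $P_{X'|L}(x|l)\le\alpha'/n$. For this detector, every $Q$ has an $\epsilon$-distorted embedder with

$$\beta_1\le\sum_x\big(Q(x)-\alpha'/n\big)_++\epsilon .$$

The proof is in Appendix G. Part (b) is nonasymptotic and adapts the existence proof for two-source extractors [19]. It permits a leak far longer than any single text. Thus, for an exact uniform key, the charge for forgery comes entirely from null texts whose min-entropy is below about $\log(n/\alpha)$.

## VI. Conclusion and Future Work

We determined, to first order in the exponent, how memoryless key noise and arbitrary bounded leakage change the minimum Type-II error. The leak always raises the required surprisal by $n\ell$ bits. A fixed i.i.d. key adds $n\rho$ further bits, which an optimized key avoids.

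Our constructions work at the sequence level and are not claimed to be efficient. We do not treat edits to the text or the boundary cases $E+2\ell=I(A;B)$ and $E+2\ell=C$. A cardinality bound for $U$ in (3), and the analogue of Theorem 6(b) for fixed noisy keys, remain open.

## Appendix

### A. Results Used

**Channel simulation** [20], [21]. Let $Y^n$ be the output of a finite memoryless channel with input $A^n$. Suppose either that $A^n$ is i.i.d. and $R>I(A;Y)$, or that $A^n$ is arbitrary and $R$ exceeds the capacity. Then there are randomness $\omega$ independent of $A^n$, an index of $\lfloor nR\rfloor$ bits generated from $(A^n,\omega)$, and a string $\hat Y^n$ computed from the index and $\omega$, such that $\mathsf{TV}(P_{A^n\hat Y^n},P_{A^nY^n})\to0$. In the second case, convergence is uniform over input laws.

**Strong functional representation** [22]. For finite variables $(A,U)$, there are $S_0$ independent of $A$ and a function $g$ with $U=g(A,S_0)$ and

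$$H(U|S_0)\le I(A;U)+\log(I(A;U)+1)+4.$$

Identifying $S_0$ with the map $g(\cdot,S_0)$ makes it finite-valued.

**Strong extractors** [23, Sec. 6.2]. Fix $N$, $m_0\le N$, $\delta>0$, and an output length of at most $m_0-2\log(1/\delta)-O(1)$. There is a map $\mathrm{Ext}(z,\sigma)$ on $N$-bit inputs, with a uniform seed $\sigma$ of $O(\log(N/\delta))$ bits, such that $(\sigma,\mathrm{Ext}(Z,\sigma))$ is $\delta$-close to uniform whenever $Z$ is independent of $\sigma$ and $\max_zP_Z(z)\le2^{-m_0}$.

We also write $\mathcal H_h=\{x:Q(x)>2^{-nh}\}$. Since $|\mathcal H_{h'}|\le2^{nh'}$, for $h'<h$ we have

$$Q(\mathcal H_{h'})-2^{-n(h-h')}\le\sum_x(Q(x)-2^{-nh})_+\le Q(\mathcal H_h). \tag{4}$$

### B. The Single-Letter Game

**Lemma 7.** Suppose that $E+2\ell<I(A;B)$.

(a) If $h>h_{\rm fix}$, some $U$ has $G(U)>r$ and $I(U;A|B)<h-r$.

(b) If $h<h_{\rm fix}$, there are $\eta>0$ and a test channel $W$, either constant or with $I(W;A)<\ell$, such that no $U$ satisfies both

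$$I(U;B)-I(U;W)\ge r-\eta,\qquad I(U;A|B)\le h-r+\eta. \tag{5}$$

*Proof.* Identify $U$ with the law $\mu$ of its posterior $P_{A|U}$, and $W$ with the corresponding law $\mu'$. These lie in the weakly compact convex set of probability measures on the simplex with mean $P_A$. The quantities $I(U;A)$ and $I(U;B)$, and their difference $I(U;A|B)$, are continuous and affine in $\mu$. Also,

$$I(U;W)=\iint \kappa\log \kappa\;d\mu(p)\,d\mu'(p'),\qquad \kappa=\sum_a\frac{p(a)p'(a)}{P_A(a)}.$$

Hence $f(\mu,\mu')=I(U;B)-I(U;W)$ is uniformly continuous and affine in each argument.

Any measure can be approximated by collapsing the cells of a fine partition to their barycenters. This gives finite support and does not increase its mutual information with $A$. So (2) is unchanged if all measures $\mu'$ are allowed, and $G$ is continuous and concave in $\mu$.

Since $G(A)\ge I(A;B)-\ell>r$, mixing a small weight of the channel $U=A$ into any $\mu$ with $G(\mu)\ge r$ makes that inequality strict. Applying this to a near-minimizer in (3) proves (a). Following the mixing by finite approximation shows that

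$$G(\mu)\ge r\ \Longrightarrow\ I(U;A|B)\ge\rho\quad\text{for every measure }\mu. \tag{6}$$

Part (b) is immediate if $h<r$. Otherwise, choose $t\in(h-r,\rho)$ and let $\mathcal K=\{\mu:I(U;A|B)\le t\}$. By (6) and compactness, $\max_{\mathcal K}G<r$. The minimax theorem for continuous biaffine functions on compact convex sets [24] gives $\mu'$ with $I(W;A)\le\ell$ and $\max_{\mathcal K}f(\cdot,\mu')<r$.

Approximate $\mu'$ by a finite test channel and erase its output with a small probability. The strict inequality persists, and now $I(W;A)<\ell$ if $\ell>0$. If $\ell=0$, then $W$ can be taken constant. ∎

### C. Proof of Theorem 1

We first quantify forgery.

**Lemma 8.** Let $A^n$ have any law and let $n$ be large. A detector with $\beta_0\le2^{-nE}$ can be replaced by a deterministic detector $\gamma$, increasing $\beta_1$ by at most $1/n$, such that $\phi(b^n)=\sum_xQ(x)\gamma(x,b^n)$ satisfies

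$$\Pr\{\phi(B^n)>\phi_n\}\le2/n,\qquad \phi_n=2n^22^{-nr}.$$

*Proof.* Accept when the original acceptance probability is at least $1/n$. This multiplies $\beta_0$ by at most $n$ and adds at most $1/n$ to $\beta_1$.

Draw $N=2^{\lfloor n\ell\rfloor}$ independent texts from $Q$. Leak the index of an accepted one, if there is one, and output that text. Every realization of the list defines an admissible attack, so

$$n2^{-nE}\ge\mathbb E\big[1-(1-\phi(B^n))^N\big]\ge\tfrac12\,\mathbb E\min\{1,N\phi(B^n)\}.$$

Apply Markov's inequality at the level $n^22^{-nE}\le1$. ∎

We use this detector for the rest of the proof.

**Part (a).** Choose $R$ with $I(A;B)<R<E+2\ell$. Simulate $P_{B|A}$ at rate $R$, producing $\hat B^n$. Leak the first $\lfloor n\ell\rfloor$ bits of the index, or all of it if it is shorter. Given $(L,\omega)$, there are at most $2^{n(R-\ell)_++1}$ candidates for $\hat B^n$.

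Consider the event that some candidate $b^n$ has $\phi(b^n)\le\phi_n$ and accepts $X$. The pair $(X,\hat B^n)$ is $o(1)$-close in law to $(X,B^n)$, so this event has probability at least $1-\beta_1-o(1)$. Under $Q\otimes P_{L,\omega}$, its probability is at most $2^{n(R-\ell)_++1}\phi_n=o(1)$. Averaging Definition 2 over $\omega$ shows that these probabilities differ by at most $\epsilon$.

**Part (b).** Take $W$ and $\eta$ from Lemma 7(b). Generate $W^n$ from $A^n$ memorylessly, and conditionally independently of $(X,B^n)$. Let $P$ be the joint law of $(A^n,B^n,W^n,X)$.

*Step 1: Reduction to one event.* A leak can simulate $W^n$, so

$$\mathsf{TV}(P_{X,W^n},Q\otimes P_{W^n})\le\epsilon+o(1).$$

The minimum of these two measures therefore gives $\{X\in\mathcal H_h\}$ mass at least $Q(\mathcal H_h)-\epsilon-o(1)$. The event $P(X|W^n)>nQ(X)$ has mass at most $1/n$ under the product measure. Hence the event

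$$\mathcal G=\{X\in\mathcal H_h,\ \ P(X|W^n)\le nQ(X),\ \ \gamma(X,B^n)=1,\ \ \phi(B^n)\le\phi_n\}$$

has $P(\mathcal G)\ge Q(\mathcal H_h)-\epsilon-\beta_1-o(1)$. By (4), it suffices to show that $P(\mathcal G)<1/n$ for large $n$.

Suppose otherwise. Following the change-of-measure method of [25], put $\tilde P=P(\cdot\mid\mathcal G)$, so that $D(\tilde P\|P)\le\log n$. A tilde marks a quantity computed under $\tilde P$.

*Step 2: Two entropy inequalities.* Let $\bar\imath=\tilde{\mathbb E}[-\log Q(X)]$, so $\bar\imath\le nh$. Bounding entropy by cross-entropy with the kernel $Q(x)\gamma(x,b^n)/\phi(b^n)$ gives

$$\tilde H(X|B^n)\le\bar\imath+\log\phi_n.$$

On the other hand,

$$\tilde H(X|W^n)\ge\tilde{\mathbb E}[-\log P(X|W^n)]-D(\tilde P\|P)\ge\bar\imath-2\log n.$$

Using also $\tilde I(X;A^n|B^n)\le\tilde H(X|B^n)$, we obtain

$$\tilde I(X;B^n)-\tilde I(X;W^n)\ge nr-o(n),\qquad \tilde I(X;A^n|B^n)\le n(h-r)+o(n). \tag{7}$$

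*Step 3: Single-letterization.* Let $U_i=(X,B^{i-1},W_{i+1}^n)$. Telescoping $\tilde H(B^i,W_{i+1}^n|X)$ yields

$$\tilde H(B^n|X)-\tilde H(W^n|X)=\sum_i\big[\tilde H(B_i|U_i)-\tilde H(W_i|U_i)\big]. \tag{8}$$

The chain rule in decreasing order of $i$ gives

$$\tilde H(A^n,W^n|B^n,X)\le\sum_i\big[\tilde H(A_i|U_i,B_i)+\tilde H(W_i|A_i)\big].$$

Moreover,

$$\tilde H(W^n|A^n,B^n,X)\ge\sum_i\tilde{\mathbb E}[-\log P_{W|A}(W_i|A_i)]-\log n\ge\sum_i\tilde H(W_i|A_i)-\log n .$$

Subtracting,

$$\tilde H(A^n|B^n,X)\le\sum_i\tilde H(A_i|U_i,B_i)+\log n. \tag{9}$$

Let $\Theta$ be an independent uniform time index, and put $U=(\Theta,U_\Theta)$. Let $Y$ stand for any of $A$, $B$, $W$ and $(A,B)$. Since $P_{Y^n}$ is a product measure, $D(\tilde P_{Y_\Theta}\|P_Y)\le(\log n)/n$. By Pinsker's inequality,

$$\tilde H(Y^n)=n\,\tilde{\mathbb E}[-\log P_Y(Y_\Theta)]-D(\tilde P_{Y^n}\|P_Y^n)=nH(Y)+o(n). \tag{10}$$

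Expand the conditional divergence of $B^n$ given $(A^n,W^n,X)$ in increasing order of $i$, and use convexity to drop conditioning. This bounds the conditional divergence of $\tilde P_{B_\Theta|U,A_\Theta}$ from $P_{B|A}$ by $(\log n)/n$. Expanding that of $W^n$ given $(A^n,B^n,X)$ in decreasing order gives the same bound for $W_\Theta$.

Now define a test channel by $P_{U|A}=\tilde P_{U|A_\Theta}$. The laws of $(U,A,B)$ and $(U,A,W)$ that it induces are $o(1)$-close to those of $(U,A_\Theta,B_\Theta)$ and $(U,A_\Theta,W_\Theta)$ under $\tilde P$. The conditional entropy of a variable on a fixed finite alphabet is uniformly continuous in total variation, whatever the conditioning alphabet. Thus (7)–(10) imply

$$I(U;B)-I(U;W)\ge r-o(1),\qquad I(U;A|B)\le h-r+o(1).$$

The error terms depend on neither $Q$ nor the scheme. For large $n$, this contradicts Lemma 7(b). ∎

### D. Proof of Theorem 2

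Call a pair $(v,m)$ *distillable* if, for each $n$, there are a seed $S$ independent of $(A^n,B^n,L)$ with $2^{o(n)}$ values, a string $J=J(A^n,S)$ of $O(n)$ bits, and lists $\mathcal L(b^n,s)$ of size at most $2^{nv}$, such that

$$\Pr\{J\notin\mathcal L(B^n,S)\}\to0,\qquad \sup_L\Pr\{P_{J|L,S}(J|L,S)>2^{-nm}\}\to0. \tag{11}$$

The next lemma is the main step. It is in the spirit of the sampling lemma of Nisan and Zuckerman [26], with a general quantizer in place of coordinate sampling.

**Lemma 9 (Seeded quantization).** Let $A^n$ be i.i.d., let $U$ be a test channel, and put

$$m_U=\inf_{W:\ I(W;A)\le\ell}I(U;A|W)=G(U)+I(U;A|B).$$

For every $\eta>0$, the pair $\big(I(U;A|B)+\eta,\ m_U-\eta\big)$ is distillable.

*Proof. Step 1: A linear bound.* Write $I_p$ for $I(A;U)$ when $A\sim p$. Consider the convex hull of

$$\{(p,y,z):\ y\ge D(p\|P_A),\ z\ge I_p\}.$$

It is closed, being a compact convex set plus a closed cone. A finite mixture of laws $p$ with mean $P_A$ is a test channel $W$, so the hull excludes $(P_A,\ell,m_U-\eta/2)$.

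Separate this point strictly from the hull. The coefficients of $y$ and $z$ are nonnegative. That of $z$ is positive, since $(P_A,\ell,z)$ lies in the hull for large $z$. After normalizing, we obtain $\lambda\ge0$ and a function $w$ such that

$$I_p+\lambda D(p\|P_A)\ge\mathbb E_pw\ \text{ for all }p,\qquad \mathbb E_{P_A}w-\lambda\ell=m_U-\eta/2. \tag{12}$$

Extend $w$ additively to blocks. Let $A^k$ have any law $\nu$, and generate $U^k$ memorylessly from it. Since $H(U_j|U^{j-1})\ge H(U_j|A^{j-1})$, we have

$$I_\nu(A^k;U^k)\ge\sum_jI_\nu(A_j;U_j|A^{j-1}).$$

Applying (12) to each conditional law of $A_j$ gives

$$I_\nu(A^k;U^k)+\lambda D(\nu\|P_A^k)\ge\mathbb E_\nu w. \tag{13}$$

*Step 2: The quantizer.* Apply strong functional representation to the i.i.d. pair $(A^k,U^k)$, obtaining $U^k=g(A^k,S_0)$. Take $S_0$ independent of $(A^k,B^k)$. Since $I(U^k;B^k|S_0)\ge I(U^k;B^k)$,

$$H(U^k|B^k,S_0)\le kI(U;A|B)+O(\log k).$$

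Fix $k$ so that the last term is at most $k\eta/2$. Define the bounded function

$$\psi(\nu,s)=H_\nu(g(A^k,s))+\lambda D(\nu\|P_A^k)-\mathbb E_\nu w.$$

Because $P_A$ has full support, $g(\cdot,S_0)$ realizes $P_{U|A}^k$ on every input. Hence $H_\nu(U^k|S_0)=I_\nu(A^k;U^k,S_0)\ge I_\nu(A^k;U^k)$, and (13) gives

$$\mathbb E\,\psi(\nu,S_0)\ge0\quad\text{for every }\nu. \tag{14}$$

Split the key into $N=\lfloor n/k\rfloor$ blocks $\mathbf A_i$, discarding leftover letters. Divide the blocks into $\lceil\sqrt n\rceil$ nearly equal groups, and give each group an independent copy of $S_0$. These copies form $S$, which has $2^{O(\sqrt n)}$ values. Let $S_i$ be the copy used by block $i$, and set $J_i=g(\mathbf A_i,S_i)$ and $J=(J_1,\dots,J_N)$.

Let $\mathcal L(b^n,s)$ contain the strings $j$ with

$$\prod_iP(j_i|\mathbf b_i,s_i)\ge2^{-n(I(U;A|B)+\eta)}.$$

This list has the required size. The sum $-\sum_i\log P(J_i|\mathbf B_i,S_i)$ has mean at most $n(I(U;A|B)+\eta/2)$ and variance $O(n^{3/2})$. Chebyshev's inequality proves the first condition in (11).

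*Step 3: An arbitrary leak.* Fix $L$, and let $\nu_i$ be the conditional law of $\mathbf A_i$ given $(L,\mathbf A^{i-1})$. These laws do not depend on $S$. Define

$$\pi_i(u)=\nu_i\{\mathbf a:g(\mathbf a,S_i)=u\},$$

$$Y_i=-\log\pi_i(J_i)+\lambda\log\frac{\nu_i(\mathbf A_i)}{P_A^k(\mathbf A_i)}-w(\mathbf A_i).$$

Given $(L,S,\mathbf A^{i-1})$, the variable $Y_i$ has mean $\psi(\nu_i,S_i)$. Its conditional variance is bounded by a constant, since $\sum_up(u)\log^2p(u)$ is bounded on a fixed alphabet. So the martingale $\sum_i(Y_i-\psi(\nu_i,S_i))$ has variance $O(n)$.

Given $(L,A^n)$, the sum $\sum_i\psi(\nu_i,S_i)$ consists of $\lceil\sqrt n\rceil$ independent terms of size $O(\sqrt n)$. Each has nonnegative mean by (14). Chebyshev's inequality, applied to both sums, gives $\sum_iY_i\ge-n^{4/5}$ with probability $1-o(1)$, uniformly in $L$.

Next, except with probability $2^{-\sqrt n}$,

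$$\sum_i\log\frac{\nu_i(\mathbf A_i)}{P_A^k(\mathbf A_i)}=\log\frac{P(\mathbf A^N|L)}{P(\mathbf A^N)}\le-\log P_L(L)\le n\ell+\sqrt n .$$

Combine these bounds with (12) and the law of large numbers for $\sum_iw(\mathbf A_i)$. With probability $1-o(1)$, uniformly in $L$,

$$\prod_i\pi_i(J_i)\le2^{-n(m_U-3\eta/4)}. \tag{15}$$

For any fixed string $j$, successive conditioning gives, with $0/0=0$,

$$\mathbb E\Big[\frac{\mathbf 1\{J=j\}}{\prod_i\pi_i(j_i)}\,\Big|\,L,S\Big]\le1.$$

So $J=j$ and (15) hold together with conditional probability at most $2^{-n(m_U-3\eta/4)}$. At most $2^{n(m_U-\eta)}$ strings have conditional probability above $2^{-n(m_U-\eta)}$. The probability that $J$ is one of them is therefore at most $2^{-n\eta/4}+o(1)$. ∎

**Lemma 10 (From a distilled string to a watermark).** Let the key have any law for which $(v,m)$ is distillable. Suppose that $\min\{h,m\}-v>r$ and $|\mathcal X|\ge2^{nh}$. For large $n$, there is a deterministic model-agnostic detector with $\beta_0\le2^{-nE}$ such that every $Q$ has an $\epsilon$-distorted embedder with $\beta_1\le(Q(\mathcal H_h)-\epsilon)_++o(1)$.

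*Proof.* Choose $c$ with $r+v<c<\min\{h,m\}$. Take strong extractors $\mathrm{Ext}(j,\sigma)$ and $\mathrm{Ext}'(x,\tau)$ with $\lfloor nc\rfloor$ output bits and error $1/n$, for min-entropies $nm-1$ and $nh-\log(2n)$, respectively. The triple $(S,\sigma,\tau)$ has $2^{o(n)}$ values.

Put $M=\mathrm{Ext}(J,\sigma)$. For each $(l,s)$, remove the strings of conditional probability above $2^{-nm}$. If they have mass at most $\frac12$, the remaining conditional law has min-entropy at least $nm-1$. Thus (11) gives

$$\mathsf{TV}\big(P_{L,S,\sigma,M},\,P_{L,S,\sigma}\otimes\mathrm{Unif}\big)\le\delta_n\to0, \tag{16}$$

uniformly in $L$.

*Detector and Type-I error.* Let $\mathcal M(b^n,s,\sigma)=\{\mathrm{Ext}(j,\sigma):j\in\mathcal L(b^n,s)\}$. Call a message *rare for $(s,\sigma)$* if it belongs to $\mathcal M(B^n,s,\sigma)$ with probability at most $n2^{nv-\lfloor nc\rfloor}$. These probabilities sum to at most $2^{nv}$, so all but a fraction $1/n$ of the messages are rare.

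Accept $x$ if, for some $(s,\sigma,\tau)$, the message $\mathrm{Ext}'(x,\tau)$ is rare for $(s,\sigma)$ and belongs to $\mathcal M(B^n,s,\sigma)$. Every fixed text is accepted with probability at most $2^{-n(c-v)+o(n)}$. Summing over the values of the leak gives, for large $n$,

$$\beta_0\le2^{n\ell}\,2^{-n(c-v)+o(n)}\le2^{-nE}.$$

*Embedder and distortion.* Let $\epsilon'=\epsilon-\delta_n-1/n$. Remove mass $\min\{\epsilon',Q(\mathcal H_h)\}$ from $\mathcal H_h$ and spread it uniformly over $\mathcal X$. The resulting law is $\epsilon'$-close to $Q$. It can be written as $(1-t)Q_0+tQ_1$, where

$$1-t=(Q(\mathcal H_h)-\epsilon')_+,\qquad tQ_1(x)\le2^{1-nh}\ \text{ for all }x.$$

If $t<1/n$, output an unwatermarked sample of $Q$, which meets the claimed bound. Otherwise $Q_1$ has min-entropy at least $nh-\log(2n)$. With probability $1-t$, output a sample of $Q_0$. With probability $t$, sample from $Q_1$ conditioned on $\mathrm{Ext}'(X,\tau)=M$. If that event has probability zero, sample from $Q_1$.

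Let $X_1\sim Q_1$ be independent of everything else. By (16) and the extractor property, $(L,\tau,M)$ is $(\delta_n+1/n)$-close to $(L,\tau,\mathrm{Ext}'(X_1,\tau))$. Under the latter law, the conditioning always succeeds and the output has law $Q_1$, independently of $L$. The total distortion is therefore at most $\epsilon$.

*Type-II error.* In the second branch, detection fails only if the conditioning fails, $J$ is outside its list, or $M$ is not rare. These events have probability $o(1)$, by the preceding paragraph, (11) and (16). Hence $\beta_1\le1-t+o(1)$. ∎

To prove Theorem 2, choose $h'\in(h_{\rm fix},h)$ and take $U$ from Lemma 7(a) for $h'$. For small $\eta$, the pair in Lemma 9 satisfies $\min\{h',m\}-v>r$. Apply Lemma 10 at $h'$, followed by (4). ∎

### E. Proof of Proposition 3

**Part (a).** Write $H=H(A)$, and let $W$ reveal $A$ with probability $\ell/H$. Any $U$ feasible in (3) has $(\theta-\ell/H)I(U;A)\ge r$. Therefore

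$$I(U;A|B)=(1-\theta)I(U;A)\ge\frac{(1-\theta)Hr}{\theta H-\ell}.$$

Now let $U$ reveal $A$ with probability $t=r/(\theta H-\ell)<1$. Every admissible $W$ has $I(U;W)\le t\ell$, so $G(U)\ge r$, and this $U$ attains the bound. Adding $r$ gives $h_{\rm fix}$.

**Part (b).** For $z\in[0,1]$, let

$$F(z)=1-H_b\Big(\frac{1-\sqrt z}2\Big)=\sum_{j\ge1}\frac{z^j}{2j(2j-1)\ln2}.$$

Set $a=(1-2p)^2$ and $b=(1-2q)^2$, so $b<a$. Define $x(z)=F(z)-F(az)$ and $y(z)=F(z)-F(bz)$.

Take $W$ binary symmetric with crossover $q$. For any $U$, put $Z=(1-2P_{A|U}(1|U))^2$. Then

$$I(U;A|B)=\mathbb E\,x(Z),\qquad I(U;B)-I(U;W)=\mathbb E[y(Z)-x(Z)].$$

Both $x$ and $y-x$ are strictly increasing. The ratio of the $j$th coefficients of $y$ and $x$ is

$$\frac{1-b^j}{1-a^j}=\frac{1-b}{1-a}\cdot\frac{\sum_{i=0}^{j-1}b^i}{\sum_{i=0}^{j-1}a^i},$$

which is nonincreasing in $j$. The quotient $y'(z)/x'(z)$ is a weighted average of these ratios, and increasing $z$ tilts the weights toward larger $j$. So the quotient is nonincreasing, and $y-x$ is a concave increasing function of $x$.

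Let $z^*=(1-2d)^2$, so that $y(z^*)-x(z^*)=r$. Jensen's inequality shows that every feasible $U$ has $I(U;A|B)\ge x(z^*)$.

Conversely, let $U$ be binary symmetric with crossover $d$. Mrs. Gerber's lemma [27] states that $H(A|W)\ge H_b(q)$ implies $H(U|W)\ge H_b(q*d)$. Thus $G(U)\ge r$. We conclude that $\rho=x(z^*)$ and $h_{\rm fix}=y(z^*)$. ∎

### F. Proofs of Theorem 4 and Corollary 5

**Theorem 4(a).** Repeat the proof of Theorem 1(a) with $C<R<E+2\ell$. Lemma 8 and channel simulation at this rate both hold for every law of $A^n$.

**Theorem 4(b).** Use the detector of Lemma 8. If $X\in\mathcal H_h$ is accepted, then $\phi(B^n)>2^{-nh}>\phi_n$ for large $n$. This has probability at most $2/n$. Since $\Pr\{X\in\mathcal H_h\}\ge Q(\mathcal H_h)-\epsilon$, the claim follows from (4).

**Theorem 4(c).** Choose $R\in(E+2\ell,C)$ and a channel code with $2^{\lfloor nR\rfloor}$ distinct codewords and vanishing error. Let $A^n$ encode a uniform message $J$, and let $\mathcal L$ contain only the decoded message. Since

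$$P(J|L)\le2^{-\lfloor nR\rfloor}/P_L(L),$$

the pair $(0,m)$ is distillable for every $m<R-\ell$. Take $m>r$, apply Lemma 10 at some $h'\in(r,h)$, and use (4). ∎

**Corollary 5.** If $E+2\ell\le H(K)$, then $U=K$ has $G(U)\ge H(K)-\ell\ge r$ and $I(U;A|B)=0$.

Conversely, suppose that $\rho=0$. By the compactness in Appendix B, some measure $\mu$ has $G(\mu)\ge r$ and $I(U;A)=I(U;B)$. By the equality case of the log-sum inequality, for $\mu$-almost every $p$ the ratio $p(a)/P_A(a)$ is constant on the neighbors of each $b$. It is therefore constant on components, so $U$ depends on $A$ only through $K$.

Since $r>0$, we have $H(K)>0$. Let $W$ reveal $K$ with probability $t=\min\{1,\ell/H(K)\}$. Then

$$0<r\le(1-t)I(U;K)\le(H(K)-\ell)_+,$$

which gives $E+2\ell\le H(K)$. ∎

### G. Proof of Theorem 6

**Part (a).** The converses use the Type-I constraint only through Lemma 8. In its proof, replace each of the $N$ texts by a group of $N'=\lceil2^{ns}\rceil$ independent samples, enlarged to a set of $N'$ distinct texts. Leak the index of a group containing an accepted text, and output a uniform member of that group. Then

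$$n2^{-nE}\ge\tfrac12\,\mathbb E\min\{1/N',\,N\phi(B^n)\}.$$

Since $n^22^{-nE}\le1/N'$ for large $n$, the conclusion of Lemma 8 is unchanged.

**Part (b).** Let $\delta$ be a sufficiently small constant multiple of $\epsilon$, and set

$$p=\frac\alpha4,\qquad N_0=\Big\lceil\frac{6T\log|\mathcal V|}{\delta^2p}\Big\rceil,\qquad N_1=\Big\lceil\frac{6n}{\delta^2p}\Big\rceil.$$

A large $c_0$ ensures that $2^{n-\Lambda}\ge N_0/\delta^2$ and $\alpha'/n\le\delta^3/N_1$. If $|\mathcal X|<N_1$, the claimed bound on $\beta_1$ exceeds one, so assume otherwise.

Choose the values $\gamma(x,a^n)$ independently as Bernoulli$(p)$ variables. For given sets of $N_0$ keys and $N_1$ texts, the density of ones differs from $p$ by more than $\delta p$ with probability at most $2e^{-\delta^2pN_0N_1/3}$. There are at most $2^{nN_0}|\mathcal X|^{N_1}$ such pairs of sets, so some $\gamma$ has no exception. A law with atoms at most $1/N_i$ is a mixture of uniform laws on $N_i$ points. Hence

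$$|\mathbb E_{Q'\otimes\nu}\gamma-p|\le\delta p\quad\text{whenever }\max\nu\le1/N_0\text{ and }\max Q'\le1/N_1. \tag{17}$$

*Type-I error.* For each $l$, divide the measure $\Pr\{A^n=\cdot\,,L=l\}$ by $\max\{P_L(l),N_02^{-n}\}$. The result is dominated by a probability law with atoms at most $1/N_0$. Applying (17) and summing over $l$ bounds the FPR by

$$(1+\delta)\,p\,(1+N_02^{\Lambda-n})\le\alpha.$$

*Embedder.* Let $t$ be the $Q$-mass of $\{x:Q(x)\le\delta^2/N_1\}$. Then

$$1-t\le\sum_x(Q(x)-\alpha'/n)_++\delta.$$

If $t<\delta$, do not watermark. Otherwise let $Q_1$ be $Q$ conditioned on this set, so that $\max Q_1\le\delta/N_1$. With probability $1-t$, sample from $Q$ conditioned on the complement. With probability $t$, sample from $Q_1$ conditioned on acceptance, or from $Q_1$ itself if acceptance has probability zero.

*Distortion and Type-II error.* Outside leak values of total probability at most $\delta$, the posterior $\nu$ of the key has $\max\nu\le\delta/N_0$. For such a posterior, consider the measure

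$$\pi(x,a^n)=Q_1(x)\,\nu(a^n)\,\gamma(x,a^n)/p.$$

On any set of $Q_1$-mass at least $\delta$, its text marginal is within $\delta$ of $Q_1$, by (17) applied to the conditional law on that set. Passing to complements gives a bound of $2\delta$ on all sets. The same argument compares its key marginal with $\nu$.

The joint law produced by the second branch differs from $\pi$, in $\ell_1$ distance, by exactly the $\ell_1$ distance between that key marginal and $\nu$. So the text is $O(\delta)$-close to $Q_1$ and is accepted with probability $1-O(\delta)$. Averaging over the leak completes the proof. ∎
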